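\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Convergence Proof for the Markov Approximation of Controlled Hawkes Jump-Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bielecki, Mastrolia and Yan proved that, when the kernel of a controlled multivariate Hawkes jump-diffusion is approximated in $L^1$ by mixtures of exponentials, the states, intensities, event counts and costs converge uniformly in the control. We give a short proof of their full theorem. The two systems have exactly the same state until one of them accepts a Poisson point that the other rejects. The probability that this happens is at most the kernel error times the mean number of events, and H\"older's inequality completes the argument. The proof also gives explicit rates, and it requires no continuity of the baseline intensity or of the costs.
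\end{abstract}

\section{Introduction}

Cyber incidents, defaults and market orders tend to arrive in bursts. A decision maker exposed to such events must in principle keep track of their whole history, whereas dynamic programming and reinforcement learning call for a finite-dimensional state. A common remedy is to summarize the history by finitely many exponential filters. For controlled Hawkes jump-diffusions, this is justified by the convergence theorem of Bielecki, Mastrolia and Yan \cite[Theorem~3.10]{BMY}, on which their learning algorithm is built. Our purpose is to prove that theorem by a much shorter argument, with no additional hypothesis.

\subsection{Hawkes processes: approximation, control, and coupling}

Self-exciting point processes go back to Hawkes \cite{Hawkes}. They have a finite-dimensional Markov representation when the kernel is a sum of exponential or Erlang functions, see \cite{DLO}. For general kernels, Khabou and Talbi \cite{KT} proved that Hawkes jump-diffusions depend continuously on the kernel and deduced the convergence of the associated control problems. They combine a convolution estimate for the intensities with a contraction argument, under boundedness and subcriticality conditions.

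In \cite{BMY}, the kernel itself is controlled, and those conditions are replaced by moment bounds. The proof there follows the error as it passes from the intensity to the events and the state, and back to the intensity. It rests on a uniform bound for Volterra resolvents, a stability estimate for the stopped state, and a Volterra comparison principle \cite[Lemmas~3.1, 3.8 and~3.9]{BMY}. These are followed by Gronwall's inequality, the removal of the localization, and an interpolation argument for the costs.

We use instead a classical coupling idea. Bounds in total variation for point processes in terms of compensators were obtained by Brown \cite{Brown} and by Kabanov, Liptser and Shiryaev \cite{KLS}. Br\'emaud and Massouli\'e \cite{BM} proved stability in variation for Hawkes processes by thinning a common Poisson measure, and the first time at which two such processes differ appears for instance in \cite{Raad}. The arguments closest to ours are those of Li, Wang and Xi \cite[Lemma~2.3 and Proposition~3.1]{LWX} and, above all, of Li and Wang \cite[proof of (3.16)]{LW}. The latter change the amplitude of a scalar exponential kernel, bound the probability of a first unmatched arrival by compensation, and compare bounded rewards. Their intensity depends on neither the state nor the control. Lemma~\ref{lem:probability} below is the counterpart of their estimate for the model of \cite{BMY}. Our contribution is the observation that the estimate survives the feedback from the state to the intensity, and that it replaces the entire stability analysis of \cite{BMY}.

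\subsection{Stopping at the first disagreement: the big picture}

Run both systems with the same noise and the same control, and let $\tau$ be the first time at which their counting processes differ. The two intensities can differ for three reasons: different states, different past events, and different kernels. The first two create the feedback that makes a stability estimate laborious, and both are absent up to time $\tau$. Hence $\Prob(\tau\le T)$ is controlled by the kernel error alone. There is no need to know how the error grows after $\tau$, because the moment bounds assumed in the theorem already control the contribution of an event of small probability.

Section~\ref{sec:model} describes the two systems and the assumptions. Section~\ref{sec:convergence} proves two lemmas on $\tau$ and then the convergence theorem.

\section{Mathematical framework and Markov approximation}
\label{sec:model}

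\subsection{The controlled systems}

We work in the setting of \cite{BMY}. Fix $T>0$. A probability space $(\Omega,\mathcal F,\Prob)$ carries an $\R^{d_x}$-valued initial condition $X_0$, a $d_W$-dimensional Brownian motion $W$, and Poisson random measures $\Pi^1,\dots,\Pi^m$ on $(0,T]\times\R_+$ with intensity $\mathrm dt\dd\theta$, all independent. Let $\mathbb F$ be the usual augmentation of the filtration they generate. The set $\mathcal A$ of admissible controls consists of all $\mathbb F$-predictable processes with values in a compact set $A\subset\R^{d_a}$. We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, $\norm{\cdot}_1$ for the $\ell^1$-norm on $\R^m$, and $\norm{\cdot}_{1\to1}$ for the matrix norm induced by the latter.

For $a\in\mathcal A$, the original system $(X,N,\lambda)=(X^a,N^a,\lambda^a)$ solves
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
X_t&=X_0+\int_0^t b(s,X_{s-},a_s)\dd s+\int_0^t\sigma(s,X_{s-},a_s)\dd W_s\\
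&\qquad+\sum_{i=1}^m\int_{(0,t]}\gamma_i(s,X_{s-},a_s)\dd N^i_s,\\
N^i_t&=\int_{(0,t]}\int_0^\infty\one_{\{\theta\le\lambda^i_s\}}\,\Pi^i(\mathrm ds,\mathrm d\theta),
\qquad i=1,\dots,m,
\end{aligned}
\right.
\end{equation}
with
\begin{equation}
\label{eq:intensity}
\lambda_t=\mu(t,X_{t-},a_t)+\int_{(0,t)}\Phi(t-s,a_t)\dd N_s.
\end{equation}
For $K\ge1$, the approximating system $(X^K,N^K,\lambda^K)=(X^{K,a},N^{K,a},\lambda^{K,a})$ solves \eqref{eq:system} with the same $X_0$, $W$, $\Pi$ and the same process $a$, but with intensity
\begin{equation}
\label{eq:intensityK}
\lambda^K_t=\mu(t,X^K_{t-},a_t)+\Bigl(\int_{(0,t)}\Phi_K(t-s,a_t)\dd N^K_s\Bigr)_+,
\end{equation}
the positive part being taken in each coordinate. In a solution, the state and the counting process are adapted and c\`adl\`ag, and the intensity is nonnegative and predictable. We need \eqref{eq:intensity} and \eqref{eq:intensityK} only $\mathrm dt\otimes\Prob$-almost everywhere.

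\begin{remark}[Exponential mixtures]
In \cite{BMY}, $\Phi_K(r,u)=\sum_{k=1}^KQ_k(u)e^{-\beta kr}$, where $\beta>0$ and the $Q_k$ are continuous matrix functions with entries of either sign. The memory in \eqref{eq:intensityK} is then a function of the current action and of $K$ exponential filters of $N^K$, which makes the approximation Markovian. This particular form plays no role below.
\end{remark}

\subsection{Assumptions}

\begin{assumption}[Coefficients]
\label{ass:coefficients}
The maps $b$, $\sigma$, $\gamma_i$ and $\mu$ are Borel on $[0,T]\times\R^{d_x}\times A$, with values in $\R^{d_x}$, $\R^{d_x\times d_W}$, $\R^{d_x}$ and $\R^m_+$ respectively. The first three have linear growth in $x$, uniformly in $(t,u)$, and for some $L>0$ and all $t,u,x,x'$,
\[
\begin{aligned}
&\norm{b(t,x,u)-b(t,x',u)}+\norm{\sigma(t,x,u)-\sigma(t,x',u)}\\
&\qquad+\sum_{i=1}^m\norm{\gamma_i(t,x,u)-\gamma_i(t,x',u)}\le L\norm{x-x'}.
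\end{aligned}
\]
\end{assumption}

\begin{assumption}[Kernels]
\label{ass:kernels}
The maps $\Phi,\Phi_K:(0,T]\times A\to\R^{m\times m}$ are Borel, and $\Phi$ has nonnegative entries. The errors $\bar\varepsilon_K(r):=\sup_{u\in A}\norm{\Phi_K(r,u)-\Phi(r,u)}_{1\to1}$ are integrable, and
\[
\delta_K:=\int_0^T\bar\varepsilon_K(r)\dd r\longrightarrow0\qquad\text{as }K\to\infty.
\]
\end{assumption}

\begin{assumption}[Solutions and moments]
\label{ass:moments}
Both systems have a solution on $[0,T]$ for all $a\in\mathcal A$ and $K\ge1$. For some $p_\star>1$, the random variables
\[
G^{K,a}:=1+\sup_{t\le T}\norm{X^a_t}+\sup_{t\le T}\norm{X^{K,a}_t}
+\norm{N^a_T}_1+\norm{N^{K,a}_T}_1
+\int_0^T\bigl(\norm{\lambda^a_t}_1+\norm{\lambda^{K,a}_t}_1\bigr)\dd t
\]
satisfy
\[
\Gamma:=\sup_{K\ge1}\sup_{a\in\mathcal A}\E\bigl[(G^{K,a})^{p_\star}\bigr]^{1/p_\star}<\infty.
\]
\end{assumption}

The last assumption concerns only the control problem.

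\begin{assumption}[Costs]
\label{ass:costs}
The functions $c:[0,T]\times\R^{d_x}\times A\to\R$ and $g:\R^{d_x}\to\R$ are Borel. There are $C>0$ and $q\ge0$ with $q+1<p_\star$ such that, for all $t,x,u$,
\[
\abs{c(t,x,u)}+\abs{g(x)}\le C\bigl(1+\norm{x}^{q+1}\bigr).
\]
\end{assumption}

The objective and the value of the original problem are
\[
J(a):=\E\Bigl[\int_0^Tc(t,X^a_t,a_t)\dd t+g(X^a_T)\Bigr],
\qquad V_0:=\inf_{a\in\mathcal A}J(a).
\]
Replacing $X^a$ by $X^{K,a}$ defines $J_K(a)$ and $V_0^K$.

\begin{remark}[Comparison of the hypotheses]
\label{rem:hypotheses}
All four assumptions follow from the hypotheses of \cite[Theorem~3.10]{BMY}. Our conditions on the coefficients and the kernels are part of (S1)--(S3) and Assumption~3.1 of that paper. Our condition on solutions and moments follows, by Minkowski's inequality, from its condition (S4) with $p=p_\star$ and its Assumption~3.2, taken at time $0$ and averaged over $X_0$. Our condition on the costs is its Assumption~3.3 with the local Lipschitz requirement relaxed to measurability.
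\end{remark}

\section{Convergence of the Markov approximation}
\label{sec:convergence}

Apart from It\^o's formula and H\"older's inequality, we use two textbook facts. First, a nonnegative continuous local martingale started at $0$ is a supermartingale, and so vanishes identically. Second, the compensation formula \cite[Theorem~II.1.8]{JS} states that, for every nonnegative predictable field $h$,
\begin{equation}
\label{eq:compensation}
\E\int_{(0,T]}\int_0^\infty h(t,\theta)\,\Pi^i(\mathrm dt,\mathrm d\theta)
=\E\int_0^T\int_0^\infty h(t,\theta)\dd\theta\dd t.
\end{equation}

\subsection{The first disagreement time}

Let Assumptions~\ref{ass:coefficients}--\ref{ass:moments} hold. Fix $K\ge1$ and $a\in\mathcal A$, drop $a$ from the superscripts, and define the stopping time
\[
\tau:=\inf\{t\in[0,T]:N^K_t\ne N_t\},\qquad\inf\emptyset:=\infty.
\]
Almost surely, $N$ and $N^K$ are right-continuous step functions that start at $0$ and have finitely many jumps. Thus $\tau>0$, and $\Delta N^K_\tau\ne\Delta N_\tau$ on $\{\tau\le T\}$.

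The first lemma is the usual pathwise uniqueness for Lipschitz equations. We include a proof because it is needed on a random interval.

\begin{lemma}[Equality of the states before $\tau$]
\label{lem:states}
Almost surely, $X^K_t=X_t$ for all $t\in[0,T]$ with $t<\tau$.
\end{lemma}

\begin{proof}
Set $Y:=X^K-X$, $\kappa:=2L+L^2$, and
\[
w_t:=e^{-\kappa(t+\norm{N_t}_1)},\qquad U_t:=\one_{\{t<\tau\}}\,w_t\norm{Y_t}^2.
\]
Then $U_0=0$, and $U$ has finitely many jumps, none of them upward. Indeed, $U$ is set to $0$ at $\tau$. At a time $t<\tau$ we have $\Delta N^K_t=\Delta N_t$, so
\[
\norm{Y_t}^2\le\bigl(1+L\norm{\Delta N_t}_1\bigr)^2\norm{Y_{t-}}^2
\le e^{\kappa\norm{\Delta N_t}_1}\norm{Y_{t-}}^2,
\]
that is, $U_t\le U_{t-}$.

Write $\hat b_t:=b(t,X^K_{t-},a_t)-b(t,X_{t-},a_t)$, and define $\hat\sigma_t$ in the same way. Between jumps and before $\tau$, It\^o's formula gives
\[
\mathrm dU_t=w_t\bigl(2Y_t\cdot\hat b_t+\norm{\hat\sigma_t}^2-\kappa\norm{Y_t}^2\bigr)\dd t
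+2w_tY_t^\top\hat\sigma_t\dd W_t.
\]
The drift is nonpositive by the Lipschitz condition and the choice of $\kappa$. Therefore
\[
0\le U_t\le M_t:=2\int_0^{t\wedge\tau}w_{s-}Y_{s-}^\top\hat\sigma_s\dd W_s,\qquad 0\le t\le T.
\]
The integrand is predictable and bounded on each path, so $M$ is a continuous local martingale. It is nonnegative and starts at $0$. Hence $M\equiv0$, and so $U\equiv0$.
\end{proof}

\begin{lemma}[Probability of a disagreement]
\label{lem:probability}
We have
\[
\Prob(\tau\le T)\le\E\int_0^{\tau\wedge T}\norm{\lambda^K_t-\lambda_t}_1\dd t\le\delta_K\,\E\norm{N_T}_1.
\]
\end{lemma}

\begin{proof}
For $i=1,\dots,m$, the field
\[
h_i(t,\theta):=\one_{\{t\le\tau\}}\bigl|\one_{\{\theta\le\lambda^{K,i}_t\}}-\one_{\{\theta\le\lambda^i_t\}}\bigr|
\]
is predictable, and $\int_0^\infty h_i(t,\theta)\dd\theta=\one_{\{t\le\tau\}}\abs{\lambda^{K,i}_t-\lambda^i_t}$. On $\{\tau\le T\}$, some $\Pi^i$ has an atom $(\tau,\theta)$ accepted by exactly one of the two systems. Hence
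\[
\one_{\{\tau\le T\}}\le\sum_{i=1}^m\int_{(0,T]}\int_0^\infty h_i(t,\theta)\,\Pi^i(\mathrm dt,\mathrm d\theta),
\]
and \eqref{eq:compensation} gives the first inequality.

For $0<t\le\tau\wedge T$, the measures $\mathrm dN^K$ and $\mathrm dN$ agree on $(0,t)$, and $X^K_{t-}=X_{t-}$ by Lemma~\ref{lem:states}. In particular, the baselines in \eqref{eq:intensity} and \eqref{eq:intensityK} are equal. The integral in \eqref{eq:intensity} is its own positive part, and $v\mapsto v_+$ is $1$-Lipschitz for $\norm{\cdot}_1$. Consequently, for almost every such $t$,
\[
\norm{\lambda^K_t-\lambda_t}_1
\le\Bigl\|\int_{(0,t)}(\Phi_K-\Phi)(t-s,a_t)\dd N_s\Bigr\|_1
\le\sum_{0<s<t}\bar\varepsilon_K(t-s)\norm{\Delta N_s}_1.
\]
Integrating this finite sum in $t$, we get
\[
\int_0^{\tau\wedge T}\norm{\lambda^K_t-\lambda_t}_1\dd t
\le\sum_{0<s<T}\norm{\Delta N_s}_1\int_s^T\bar\varepsilon_K(t-s)\dd t
\le\delta_K\norm{N_T}_1.
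\]
The second inequality follows on taking expectations.
\end{proof}

\subsection{Convergence of the processes and of the value functions}

By Remark~\ref{rem:hypotheses}, the next statement contains every assertion of \cite[Theorem~3.10]{BMY}.

\begin{theorem}[Convergence with explicit rates]
\label{thm:convergence}
Let Assumptions~\ref{ass:coefficients}--\ref{ass:moments} hold, and put $\eta_K:=\Gamma\delta_K$. For every $K\ge1$,
\begin{equation}
\label{eq:processes}
\begin{aligned}
\sup_{a\in\mathcal A}\E\Bigl[\,&\sup_{t\le T}\norm{X^{K,a}_t-X^a_t}
+\sum_{i=1}^m\sup_{t\le T}\abs{N^{K,a,i}_t-N^{a,i}_t}\\
&+\int_0^T\norm{\lambda^{K,a}_t-\lambda^a_t}_1\dd t\Bigr]
\le\eta_K+\Gamma\,\eta_K^{1-1/p_\star}.
\end{aligned}
\end{equation}
If Assumption~\ref{ass:costs} also holds, then
\begin{equation}
\label{eq:values}
\abs{V^K_0-V_0}\le\sup_{a\in\mathcal A}\abs{J_K(a)-J(a)}
\le2C(1+T)\,\Gamma^{q+1}\,\eta_K^{1-(q+1)/p_\star}.
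\end{equation}
In particular, all these errors tend to $0$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Fix $K$ and $a$, and write $G:=G^{K,a}$. Since $\E\norm{N_T}_1\le\Gamma$, all three terms in Lemma~\ref{lem:probability} are at most $\eta_K$. H\"older's inequality then gives
\begin{equation}
\label{eq:holder}
\E\bigl[G^\ell\one_{\{\tau\le T\}}\bigr]\le\Gamma^\ell\,\eta_K^{1-\ell/p_\star},\qquad1\le\ell<p_\star.
\end{equation}

\paragraph{Step 1: the processes.}
Let $D$ be the random variable inside the expectation in \eqref{eq:processes}. The triangle inequality gives $D\le G$. On $\{\tau>T\}$, we have $(X^K,N^K)=(X,N)$ on $[0,T]$ by Lemma~\ref{lem:states}, so only the intensity term of $D$ remains. Thus
\[
D\le\int_0^{\tau\wedge T}\norm{\lambda^K_t-\lambda_t}_1\dd t+G\,\one_{\{\tau\le T\}}.
\]
Lemma~\ref{lem:probability} and \eqref{eq:holder} with $\ell=1$ yield \eqref{eq:processes}.

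\paragraph{Step 2: the objectives and the values.}
In either system, the realized cost is at most $C(1+T)G^{q+1}$ in absolute value, because $1+x^{q+1}\le(1+x)^{q+1}$ for $x\ge0$. Hence $J$ and $J_K$ are bounded on $\mathcal A$, and their infima differ by at most $\sup_a\abs{J_K(a)-J(a)}$. The two realized costs are equal on $\{\tau>T\}$, so
\[
\abs{J_K(a)-J(a)}\le2C(1+T)\,\E\bigl[G^{q+1}\one_{\{\tau\le T\}}\bigr].
\]
Now \eqref{eq:holder} with $\ell=q+1$ yields \eqref{eq:values}.
\end{proof}

\begin{remark}[Total variation and rates]
The two lemmas also show that, for every measurable set $B$ of paths on $[0,T]$,
\[
\bigl|\Prob\bigl((X^{K,a},N^{K,a})\in B\bigr)-\Prob\bigl((X^a,N^a)\in B\bigr)\bigr|
\le\delta_K\,\E\norm{N^a_T}_1.
\]
For bounded costs, the argument of Step~2 likewise gives an error $O(\delta_K)$. The exponents in \eqref{eq:processes} and \eqref{eq:values} are smaller than one because of \eqref{eq:holder}. No rate is asserted in \cite[Theorem~3.10]{BMY}. Under their own boundedness and subcriticality conditions, Khabou and Talbi \cite[Theorem~2.4]{KT} obtain an $L^1$ bound for the state that is linear in the kernel error; we do not claim to recover that bound.
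\end{remark}

\end{document}
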